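\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\hP}{\widehat{\mathbf P}}

\title{\bf A Second-Moment Proof of Consistency for Preference-based Centrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyu and Zhou score the centrality of points in a metric space by projecting proximity comparisons onto the Bradley--Terry--Luce family. Their main statistical theorem says that the fitted scores have mean squared error $O_{\mathbb P}(\log n/n)$. We prove it from one scalar Taylor expansion and the formula for the variance of an average. The proof uses no concentration inequality, no bound uniform over pairs, and no analysis of the dependence between comparisons. It also removes the logarithm, giving an explicit bound of the sharp order $1/n$ in expectation. The same expansion yields their existence and calibration theorems, and shows that calibration is necessary for consistency.
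\end{abstract}

\section{Introduction}

Observations in a general metric space carry no natural order, but any two can be compared by asking which is closer to a random reference point. \citet{LZ} turn these comparisons into a centrality score, in a framework they call CORE. Their population score $\theta^\star$ is the cross-entropy projection of the comparison probabilities onto the Bradley--Terry--Luce (BTL) family \citep{BT,Luce}. They show that $\theta^\star$ is unique, is a monotone function of the average win rate, and inherits the properties of a statistical depth. Their theory ends in their Theorem~4, which we take as the main theorem: the sample scores have mean squared error $O_{\mathbb P}(\log n/n)$ when the $n$ observations serve as their own reference points, and $O_{\mathbb P}(1/n+\log n/m)$ with $m$ independent reference points.

Two lines of earlier work are relevant. For finitely many items, the agreement between BTL scores and win counts goes back to \citet{Zermelo} and \citet{Ford}; see \citet{RA} and \citet[Theorem~3.1]{SLH} for versions without correct specification. Consistency for a growing number of items was proved by \citet{SY}. Closest to our argument are \citet{HOX} and \citet[Lemma~9 of the arXiv version]{Shah}, who bound the error of a box-constrained estimator by the ratio of gradient to curvature, and then control these through tail bounds and the spectrum of a graph Laplacian. Upper and lower curvature bounds also appear in \citet[Lemma~3.1]{VYZ}. These error bounds concern fixed items and a correctly specified model, whereas CORE has random items, a misspecified model and shared reference points. In later work, \citet{LZb} develop inference for the ranking by treating the win rates as U-statistics.

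The route described in Section~3.4 of \citet{LZ} combines strong convexity with concentration arguments. It bounds the error in terms of the \emph{largest} error among the $n(n-1)$ estimated preferences. We keep the standard gradient-to-curvature inequality, and we keep their separation of sampling error from preference error. The simplification comes from two observations.

First, only the \emph{average} squared error of the preferences matters. Its expectation can be computed one pair at a time, so the dependence between pairs plays no role, and concentration is replaced by the variance of a sample mean. Second, the population risk and the sample loss are the same functional on two probability spaces. A single expansion, whose curvature term is the identity $\E\{h(V)-h(U)\}^2=2\operatorname{Var}h(U)$ for i.i.d.\ $U,V$, therefore gives existence, uniqueness, calibration and the error bound. No Hessian matrix or eigenvalue appears.

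The main text of \citet{LZ} does not print the proofs, and we have not seen its supplementary material. Our comparison is with the route described in that main text. We know of no other proof of the theorem.

Section~\ref{sec:method} fixes the definitions, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Theorems are numbered as in \citet{LZ}. All proofs are in the Supplementary Material below, where Sections~\ref{sup:exp}--\ref{sup:main} contain the whole proof of the main theorem, starting from the definitions.

\section{Method}\label{sec:method}

\subsection{Preferences and the population score}

Let $F$ be a probability measure on $\mathcal X$, let $\delta:\mathcal X\times\mathcal X\to[0,\infty)$ be measurable, and let $X,Y,Z$ be independent with law $F$. Put
\[
w(z;x,y)=\mathbb I\{\delta(z,x)>\delta(z,y)\}+\tfrac12\,\mathbb I\{\delta(z,x)=\delta(z,y)\},
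\]
\[
p_F(x,y)=\E\,w(Z;x,y),\qquad r_F(y)=\E\,p_F(X,y).
\]
Then $p_F(x,y)+p_F(y,x)=1$ for all $x,y$. With $\sigma(t)=(1+e^{-t})^{-1}$, the cross-entropy loss is
\[
\ell(p,t)=-p\log\sigma(t)-(1-p)\log\{1-\sigma(t)\}=\log(1+e^t)-pt .
\]
Write $L_0^2(F)$ for the square-integrable functions of mean zero. Given a class $\Theta_0(F)\subset L_0^2(F)$, the population score $\theta^\star$ is the minimizer over $\Theta_0(F)$ of
\[
\mathcal L_F(\theta)=\E\,\ell\big(p_F(X,Y),\,\theta(Y)-\theta(X)\big).
\]
This is finite because $0\le\ell(p,t)\le\log2+|t|$ for $p\in[0,1]$.

\begin{remark}[Ties]
\citet{LZ} work without ties and suggest the half weight in their Section~6. When ties have probability zero, our definitions agree with theirs almost surely. If $F$ has atoms, the event $X=Y$ has to be treated as a tie: giving it weight zero makes $\E\,r_F(Y)<1/2$, while the left side of \eqref{eq:cal} below always has mean $1/2$.
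\end{remark}

\subsection{Empirical preferences and the sample score}

Let $X_1,\dots,X_n,Z_1,\dots,Z_m$ be i.i.d.\ with law $F$, where $n\ge3$ and $m\ge1$, and let $p_{ij}=p_F(X_i,X_j)$. A \emph{preference matrix} is an array $\hP=\{\hat p_{ij}\}_{i,j=1}^n$ with entries in $[0,1]$ and $\hat p_{ij}+\hat p_{ji}=1$. Its diagonal, which does not affect the estimator, is thus set to $1/2$. The leave-two-out and reference-sample matrices are given for $i\ne j$ by
\[
\hat p_{ij}^{\mathrm{lto}}=\frac1{n-2}\sum_{k\ne i,j}w(X_k;X_i,X_j),
\qquad
\hat p_{ij}^{\mathrm{ref}}=\frac1m\sum_{k=1}^m w(Z_k;X_i,X_j).
\]
The sample score $\hat\btheta$ minimizes
\[
\mathcal L_n(\btheta;\hP)=\sum_{i<j}\ell(\hat p_{ij},\theta_j-\theta_i)
\quad\text{over}\quad
\Theta_n(B)=\{\btheta\in\R^n:\mathbf 1^\top\btheta=0,\ \|\btheta\|_\infty\le B\}.
\]

\section{Theoretical Properties}\label{sec:theory}

We state the population results first. The main theorem, in Section~\ref{sec:cons}, uses Sections~\ref{sec:exist} and~\ref{sec:link} but not Section~\ref{sec:depth}.

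\subsection{Existence and uniqueness}\label{sec:exist}

\begin{assumption}\label{a:compact}
$\Theta_0(F)$ is a nonempty compact convex subset of $L_0^2(F)$.
\end{assumption}

\begin{theorem}[Existence and uniqueness]\label{t:exist}
The risk $\mathcal L_F$ is continuous and strictly convex on $L_0^2(F)$. Under Assumption~\ref{a:compact} it has exactly one minimizer over $\Theta_0(F)$, up to $F$-null sets.
\end{theorem}

\subsection{The calibration link}\label{sec:link}

\citet{LZ} assume that $\theta^\star$ is in the relative interior of $\Theta_0(F)$, and explain that this is meant to exclude solutions at which only restricted perturbations are admissible. We use the following precise form.

\begin{assumption}\label{a:interior}
The directions $h$ such that $\theta^\star+th\in\Theta_0(F)$ for all sufficiently small $|t|$ are dense in $L_0^2(F)$.
\end{assumption}

This holds if $\theta^\star$ is interior relative to $L_0^2(F)$. It also holds if $\theta^\star$ is interior relative to the affine hull of $\Theta_0(F)$ and that hull is dense. Remark~\ref{r:reading} shows that nothing is lost by this reading.

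\begin{theorem}[Monotone calibration]\label{t:link}
Let $H(t)=\E\,\sigma\{t-\theta^\star(X)\}$. Under Assumptions~\ref{a:compact} and~\ref{a:interior}, $H$ is a continuous, strictly increasing bijection from $\R$ to $(0,1)$, and
\begin{equation}\label{eq:cal}
H(\theta^\star(x))=r_F(x)\qquad\text{for $F$-a.e.\ }x.
\end{equation}
\end{theorem}

Thus $\theta^\star=H^{-1}\circ r_F$ almost everywhere, and the two functions rank points in the same way.

\subsection{Depth properties}\label{sec:depth}

For completeness we also derive the depth axioms of \citet{ZS}. In this subsection $\mathcal X=\R^d$, and the hypotheses are those of \citet{LZ}, with their standing no-ties condition written out.

\begin{assumption}\label{a:geom}
(a) For each invertible affine map $T$, the image law $G=T\#F$ satisfies $p_G(Tx,Ty)=p_F(x,y)$ for all $x,y$, and $\Theta_0(G)=\{\theta\circ T^{-1}:\theta\in\Theta_0(F)\}$.
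(b) Some $\mu$ satisfies $r_F((1-\alpha)\mu+\alpha x)\ge r_F(x)$ for all $x$ and all $\alpha\in[0,1]$.
(c) $r_F(y_k)\to0$ whenever $\delta(y_k,\mu)\to\infty$.
\end{assumption}

\begin{assumption}\label{a:cont}
The members of $\Theta_0(F)$ are continuous, $F$ is absolutely continuous with full support, $\delta(z,\cdot)$ is continuous for $F$-a.e.\ $z$, and $\mathbb P\{\delta(Z,x)=\delta(Z,y)\}=0$ for $x\neq y$.
\end{assumption}

\begin{theorem}[Depth axioms]\label{t:depth}
Under Assumptions~\ref{a:compact}--\ref{a:cont}, for all $x\in\R^d$ and $\alpha\in[0,1]$:
\begin{enumerate}
\item[(D1)] $\theta^\star_G(Tx)=\theta^\star_F(x)$, with $T$ and $G$ as in Assumption~\ref{a:geom}(a);
\item[(D2)] $\theta^\star(\mu)\ge\theta^\star(x)$;
\item[(D3)] $\theta^\star((1-\alpha)\mu+\alpha x)\ge\theta^\star(x)$;
\item[(D4)] $\theta^\star(y_k)\to-\infty$ whenever $\delta(y_k,\mu)\to\infty$.
\end{enumerate}
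\end{theorem}

\subsection{Consistency of the sample score}\label{sec:cons}

The last hypothesis is Assumption~7 of \citet{LZ}.

\begin{assumption}\label{a:bounded}
$|\theta^\star|\le B_\star$ holds $F$-a.e.\ for a finite constant $B_\star$.
\end{assumption}

We measure the errors of the scores and of the preferences by
\[
\mathcal E_n=\frac1n\sum_{i=1}^n\{\hat\theta_i-\theta^\star(X_i)\}^2,
\qquad
\Delta^2=\frac1{n^2}\sum_{i\ne j}(\hat p_{ij}-p_{ij})^2 .
\]

\begin{theorem}[Empirical $L^2$ consistency]\label{t:main}
Let Assumptions~\ref{a:compact}, \ref{a:interior} and~\ref{a:bounded} hold. Fix $B\ge2B_\star$, and put $\kappa=\sigma'(2B)$ and $C=B_\star^2+8/\kappa^2$. For every preference matrix, the minimizer $\hat\btheta$ over $\Theta_n(B)$ exists and is unique, and almost surely
\begin{equation}\label{eq:general}
\mathcal E_n\le W_n+8\Delta^2/\kappa^2,
\end{equation}
where $W_n\ge0$ is a function of $X_1,\dots,X_n$ with $\E W_n\le C/n$. In particular,
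\begin{equation}\label{eq:rates}
\E\,\mathcal E_n^{\mathrm{lto}}\le\frac Cn+\frac{2}{\kappa^2(n-2)},
\qquad
\E\,\mathcal E_n^{\mathrm{ref}}\le\frac Cn+\frac{2}{\kappa^2m}.
\end{equation}
The same conclusions hold for any $\theta^\star\in L_0^2(F)$ that satisfies \eqref{eq:cal} and Assumption~\ref{a:bounded}.
\end{theorem}

Markov's inequality now gives
\[
\mathcal E_n^{\mathrm{lto}}=O_{\mathbb P}(1/n),\qquad
\mathcal E_n^{\mathrm{ref}}=O_{\mathbb P}(1/n+1/m).
\]
This contains Theorem~4 of \citet{LZ}, which takes $B>3B_\star$ and has the extra factors $\log n$. Since $\Delta\le\max_{i\ne j}|\hat p_{ij}-p_{ij}|$, inequality \eqref{eq:general} also contains their bound for a general preference matrix. The order $1/n$ is sharp for this estimator whenever $\theta^\star\ne0$, because the identity in \eqref{eq:basic} below gives $\E\,\mathcal E_n\ge\E\{\theta^\star(X)^2\}/n$.

There is also a converse.

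\begin{proposition}[Calibration is necessary]\label{p:nec}
Let $\theta^\star$ be any member of $L_0^2(F)$ satisfying Assumption~\ref{a:bounded}, and fix $B>2B_\star$. If $\mathcal E_n^{\mathrm{lto}}\to0$ in probability, then \eqref{eq:cal} holds.
\end{proposition}

\begin{remark}[The meaning of relative interior]\label{r:reading}
If the interior is taken relative to an arbitrary affine hull, the calibration and consistency statements can fail. Let $F$ be uniform on $[0,1]$, $\delta(x,y)=|x-y|$ and $\Theta_0(F)=\{0\}$. Then $H\circ\theta^\star=1/2$, whereas
\[
r_F(y)=\int_0^y\Big(1-\frac{x+y}2\Big)dx+\int_y^1\frac{x+y}2\,dx=\frac14+\frac32\,y(1-y).
\]
So \eqref{eq:cal} fails, and by Proposition~\ref{p:nec} so does consistency. On the other hand, however the term is read, Proposition~\ref{p:nec} shows that \eqref{eq:cal} holds in every case where the conclusion of the original consistency theorem is true. The last sentence of Theorem~\ref{t:main} covers all those cases.
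\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

Consistency of the CORE scores reduces to the variances of three averages: the mean of the true scores, an average over opponents, and an average over reference points. Each has independent terms after conditioning on at most two observations. The distance enters only through the bounded comparison $w$, so the argument applies to any $[0,1]$-valued rule with $w(z;x,y)+w(z;y,x)=1$.

Like the original theorem, ours concerns a bounded target and the box-constrained estimator, and its constant grows exponentially with $B$. It makes no claim about unbounded scores or about the spectral estimator of \citet{LZ}.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theHsubsection}{S.\arabic{subsection}}

\subsection{One expansion for the population and the sample}\label{sup:exp}

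Let $U,V$ be independent with a common law $\nu$, and let $p$ be a measurable $[0,1]$-valued kernel with $p(x,y)+p(y,x)=1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and define
\[
\mathcal L(\theta)=\E\,\ell\big(p(U,V),\theta(V)-\theta(U)\big),
\qquad
g_\theta(y)=\E\big[\sigma\{\theta(y)-\theta(U)\}-p(U,y)\big].
\]
We use two cases.
\begin{itemize}
\item \emph{Population:} $\nu=F$ and $p=p_F$. Then $\mathcal L=\mathcal L_F$ and $g_{\theta^\star}=H\circ\theta^\star-r_F$.
\item \emph{Sample:} the data are held fixed, $\nu$ is uniform on $\{1,\dots,n\}$, and $p(i,j)=\hat p_{ij}$. Then $\|h\|^2=n^{-1}\sum_ih_i^2$. Since $\ell(1-p,-t)=\ell(p,t)$, we have $\mathcal L=2n^{-2}\mathcal L_n+n^{-1}\log2$, so $\mathcal L$ and $\mathcal L_n$ have the same minimizers.
\end{itemize}

\begin{lemma}\label{l:exp}
For $\theta,h\in L_0^2(\nu)$, the function $g_\theta$ has mean zero, $|g_\theta|\le1$, and
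\[
\mathcal L(\theta+h)=\mathcal L(\theta)+2\langle g_\theta,h\rangle+R,
\qquad 0\le R\le\|h\|^2/4,
\]
with $R>0$ if $h\ne0$. If $|\theta|\le B$ and $|\theta+h|\le B$, then $R\ge\sigma'(2B)\|h\|^2$.
\end{lemma}

\begin{proof}
Put $a=\theta(V)-\theta(U)$, $b=h(V)-h(U)$ and $\varepsilon=\sigma(a)-p(U,V)\in[-1,1]$. Since $\partial_t\ell(p,t)=\sigma(t)-p$, Taylor's formula gives
\[
\ell(p(U,V),a+b)-\ell(p(U,V),a)=\varepsilon b+\tfrac12\sigma'(c)\,b^2
\]
for some $c$ between $a$ and $a+b$. Exchanging $U$ and $V$ changes the sign of $\varepsilon$. Hence $\E g_\theta(V)=\E\varepsilon=0$ and $\E[\varepsilon b]=2\E[\varepsilon h(V)]=2\langle g_\theta,h\rangle$. The claims about $R$ follow from $\E b^2=2\|h\|^2$, because $0<\sigma'\le1/4$ on $\R$ and $\sigma'\ge\sigma'(2B)$ on $[-2B,2B]$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:exist} and~\ref{t:link}}\label{sup:pop}

\begin{proof}[Proof of Theorem~\ref{t:exist}]
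By Lemma~\ref{l:exp}, $\mathcal L$ is continuous on $L_0^2(\nu)$ and lies strictly above each of its tangents away from the point of contact. It is therefore strictly convex, and has exactly one minimizer on any nonempty compact convex set. This applies to $\Theta_0(F)$ in the population case and to $\Theta_n(B)$ in the sample case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:link}]
For a direction $h$ as in Assumption~\ref{a:interior}, minimality and Lemma~\ref{l:exp} give
\[
0\le2t\langle g_{\theta^\star},h\rangle+t^2\|h\|^2/4
\]
for small $t$ of either sign, so $\langle g_{\theta^\star},h\rangle=0$. These directions are dense in $L_0^2(F)$, which contains $g_{\theta^\star}$. Thus $g_{\theta^\star}=0$, which is \eqref{eq:cal}. The function $H$ is strictly increasing because $\sigma$ is. By bounded convergence it is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
\end{proof}

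\subsection{Proof of Theorem~\ref{t:main}}\label{sup:main}

\begin{proof}
Existence and uniqueness were shown in Section~\ref{sup:pop}. Let $\tau_i=\theta^\star(X_i)$ and $\bar\tau=n^{-1}\sum_i\tau_i$. The vector $v=(\tau_i-\bar\tau)_{i\le n}$ lies in $\Theta_n(B)$ almost surely, since $B\ge2B_\star$. Apply the sample case of Lemma~\ref{l:exp} at $v$, with $h=\hat\btheta-v$ and $g=g_v$:
\[
0\ge\mathcal L(\hat\btheta)-\mathcal L(v)\ge-2\|g\|\,\|h\|+\kappa\|h\|^2 .
\]
So $\|h\|\le2\|g\|/\kappa$. As $h$ is centered,
\begin{equation}\label{eq:basic}
\mathcal E_n=\bar\tau^2+\|h\|^2\le\bar\tau^2+4\|g\|^2/\kappa^2 .
\end{equation}
Write $g=\xi+\eta$, where
\[
\xi_j=\frac1n\sum_{i\ne j}\{\sigma(\tau_j-\tau_i)-p_{ij}\},
\qquad
\eta_j=\frac1n\sum_{i\ne j}(p_{ij}-\hat p_{ij}).
\]
The Cauchy--Schwarz inequality gives $\|\eta\|\le\Delta$, so $\|g\|^2\le2\|\xi\|^2+2\Delta^2$. Thus \eqref{eq:general} holds with $W_n=\bar\tau^2+8\|\xi\|^2/\kappa^2$. It remains to bound three variances.
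\begin{enumerate}
\item[(i)] The $\tau_i$ are i.i.d., centered and bounded by $B_\star$. Hence $\E\bar\tau^2\le B_\star^2/n$.
\item[(ii)] Given $X_j$, the terms in the sum defining $\xi_j$ are i.i.d.\ and lie in $[-1,1]$. Their mean is $H(\tau_j)-r_F(X_j)$, which is zero by \eqref{eq:cal}. Hence $\E\xi_j^2\le1/n$.
\item[(iii)] Given $X_i$ and $X_j$, each of $\hat p_{ij}^{\mathrm{lto}}$ and $\hat p_{ij}^{\mathrm{ref}}$ is an average of $M$ i.i.d.\ variables in $[0,1]$ with mean $p_{ij}$, where $M=n-2$ and $M=m$ respectively. Hence $\E(\hat p_{ij}-p_{ij})^2\le1/(4M)$, and by linearity $\E\Delta^2\le1/(4M)$.
\end{enumerate}
Items (i) and (ii) give $\E W_n\le C/n$, and (iii) then gives \eqref{eq:rates}. The only properties of $\theta^\star$ used were centering, boundedness and \eqref{eq:cal}.
\end{proof}

\subsection{Proofs of the complementary results}

\begin{proof}[Proof of Theorem~\ref{t:depth}]
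Fix $y$. Since $X\ne y$ almost surely, Assumption~\ref{a:cont} and Fubini's theorem give $\delta(Z,X)\ne\delta(Z,y)$ almost surely. If $y_k\to y$, then $w(Z;X,y_k)\to w(Z;X,y)$ almost surely, so $r_F$ is continuous by bounded convergence. Both sides of \eqref{eq:cal} are thus continuous. As $F$ has full support, $\theta^\star=H^{-1}\circ r_F$ everywhere. The function $H^{-1}$ is increasing and tends to $-\infty$ at $0$. So (D3) and (D4) follow from Assumption~\ref{a:geom}(b) and (c), and (D2) is the case $\alpha=0$.

By Assumption~\ref{a:geom}(a), the map $\theta\mapsto\theta\circ T^{-1}$ is a bijection from $\Theta_0(F)$ to $\Theta_0(G)$ that preserves the risk. Theorem~\ref{t:exist} gives $\theta_G^\star\circ T=\theta_F^\star$ almost everywhere. Continuity and full support then give (D1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:nec}]
Keep the notation of Section~\ref{sup:main}, and let $t=\min(B-2B_\star,4)>0$. Since $g$ is centered and $|g|\le1$, the vector $v-tg$ belongs to $\Theta_n(B)$. By Lemma~\ref{l:exp} and the minimality of $\hat\btheta$,
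\[
-2\|g\|\,\|h\|\le\mathcal L(\hat\btheta)-\mathcal L(v)\le\mathcal L(v-tg)-\mathcal L(v)\le(-2t+t^2/4)\|g\|^2\le-t\|g\|^2 .
\]
Hence $\|g\|\le2\|h\|/t\le2\mathcal E_n^{1/2}/t$. Item (iii) did not use \eqref{eq:cal}, so $\|\xi\|\le\|g\|+\Delta\to0$ in probability. As $\|\xi\|\le1$, it follows that $\E\|\xi\|^2\to0$. By exchangeability and Jensen's inequality conditional on $X_1$,
\[
\E\|\xi\|^2=\E\xi_1^2\ge\Big(\frac{n-1}n\Big)^2\,\E\big[\{H(\theta^\star(X))-r_F(X)\}^2\big].
\]
Letting $n\to\infty$ proves \eqref{eq:cal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bradley and Terry(1952)]{BT}
Bradley, R.~A. and M.~E. Terry (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39, 324--345.

\bibitem[Ford(1957)]{Ford}
Ford, L.~R., Jr. (1957). Solution of a ranking problem from binary comparisons. \emph{American Mathematical Monthly} 64(8), 28--33.

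\bibitem[Hajek et~al.(2014)]{HOX}
Hajek, B., S.~Oh, and J.~Xu (2014). Minimax-optimal inference from partial rankings. \emph{Advances in Neural Information Processing Systems} 27. arXiv:1406.5638.

\bibitem[Luce(1959)]{Luce}
Luce, R.~D. (1959). \emph{Individual Choice Behavior}. Wiley.

\bibitem[Lyu and Zhou(2026a)]{LZ}
Lyu, L. and D.~Zhou (2026a). Preference-based centrality and ranking in general metric spaces. arXiv:2601.18412.

\bibitem[Lyu and Zhou(2026b)]{LZb}
Lyu, L. and D.~Zhou (2026b). Simultaneous inference for centre-outward rankings of random objects. arXiv:2610.18533.

\bibitem[Rajkumar and Agarwal(2014)]{RA}
Rajkumar, A. and S.~Agarwal (2014). A statistical convergence perspective of algorithms for rank aggregation from pairwise data. \emph{International Conference on Machine Learning}.

\bibitem[Shah et~al.(2016)]{Shah}
Shah, N.~B., S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran, and M.~J. Wainwright (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. \emph{Journal of Machine Learning Research} 17. arXiv:1505.01462.

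\bibitem[Simons and Yao(1999)]{SY}
Simons, G. and Y.-C. Yao (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Annals of Statistics} 27, 1041--1060.

\bibitem[Siththaranjan et~al.(2024)]{SLH}
Siththaranjan, A., C.~Laidlaw, and D.~Hadfield-Menell (2024). Distributional preference learning: Understanding and accounting for hidden context in RLHF. \emph{International Conference on Learning Representations}. arXiv:2312.08358.

\bibitem[Vojnovic et~al.(2019)]{VYZ}
Vojnovic, M., S.~Yun, and K.~Zhou (2019). Accelerated MM algorithms for ranking scores inference from comparison data. arXiv:1901.00150.

\bibitem[Zermelo(1929)]{Zermelo}
Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 29, 436--460.

\bibitem[Zuo and Serfling(2000)]{ZS}
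Zuo, Y. and R.~Serfling (2000). General notions of statistical depth function. \emph{Annals of Statistics} 28, 461--482.

\end{thebibliography}

\end{document}
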